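# The Cost of a Measurable Stopping Test in Inexact Path-Following Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the inner iteration complexity, in exact arithmetic, of the recipe of Lu, Monteiro and O'Neal for computing inexact primal-dual search directions. For a preconditioner of quality $\kappa$ and a relative tolerance $\varepsilon$, their bound is $O(\sqrt\kappa\log(\kappa/\varepsilon))$. The term $\log\kappa$ arises from using a stopping test that can actually be evaluated.

Let $\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. We show that the worst-case number of preconditioned conjugate gradient (PCG) iterations is $\omega^{-1}\log(\kappa^{1/4}/\varepsilon)+O(\sqrt\kappa)$. The conjugate residual method passes the same test within $\omega^{-1}\log(1/\varepsilon)+O(\sqrt\kappa)$ iterations. Up to the additive term, this is optimal among span methods, whatever correction vector they use.

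We also show that PCG pays the logarithm along actual runs of a feasible short-step algorithm for linear programming. With the maximum weight basis preconditioner it can need $\Omega(\varphi_A\log\varphi_A)$ steps at every outer iteration. With partial updating at threshold $\rho$ it can need $\Omega(\rho\log\rho)$ steps at $\Omega(\sqrt n)$ consecutive outer iterations. The examples have $n=\Theta(\varphi_A^{12})$ and $n=\Theta(\rho^{12})$ variables. The conjugate residual method needs only $O(\varphi_A)$ and $O(\rho)$ steps.

## 1 Introduction

In this paper we study the work needed to compute one inexact search direction for the convex quadratic programming (CQP) problem
$$\min\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\},$$
and in particular for linear programming (LP), where $Q=0$.

Lu, Monteiro and O'Neal [11], extending [12], obtain such a direction from an approximate solution of a normal equation and a correction vector that absorbs its residual. The correction is built from any member of a class of preconditioners, whose quality is a ratio $\kappa=\lambda_U/\lambda_L$. The iterative solver stops when the correction is small. This test is *measurable*, meaning that it can be evaluated during the run.

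With the preconditioned conjugate gradient (PCG) method, [11] obtains $O(\sqrt\kappa\log(n\kappa))$ inner iterations per step of a long-step algorithm. It states the bound $O(\sqrt\kappa\log\kappa)$ for a feasible short-step algorithm. For Karmarkar's partial update preconditioner [9] with threshold $\rho$, the latter bound is $O(\rho\log\rho)$. Anstreicher [1] needs only $O(\rho)$ iterations, but his accuracy criterion cannot be evaluated. Subsection 3.2 of [11] discusses this gap and presents the factor $\log\rho$ as the price of a measurable test.

We show that PCG really pays this price, and that another solver does not. For a relative tolerance $\varepsilon$ and $\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\approx2/\sqrt\kappa$, the iteration counts are as follows, up to an additive $O(\sqrt\kappa)$.

| Quantity | Value |
|---|---|
| Upper bound for PCG from the argument of [11] | $\omega^{-1}\log(\kappa^{1/2}/\varepsilon)$ |
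| Worst case of PCG (Theorem 3.1) | $\omega^{-1}\log(\kappa^{1/4}/\varepsilon)$ |
| Worst case of the best span method (Theorem 3.2) | $\omega^{-1}\log(1/\varepsilon)$ |

The last line is attained by the preconditioned conjugate residual (PCR) method, with the correction vector and test of [11] unchanged. The second line also gives the worst case of the conjugate gradient (CG) method under the usual relative residual test.

A hard linear system need not arise in a path-following algorithm. There, each right-hand side contains the error left by the previous solve, and in a short-step method this error may be comparable to the step itself. Moreover, a lower bound on a stopping time must exclude a dip of the CG residual at every earlier iteration. Our main technical result, Lemma 4.1, excludes such dips under perturbations of the size that the algorithm creates. With it we show that the short-step bound of [11] is attained on explicit LPs by both preconditioners considered there.

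We now describe related work. The Chebyshev bound for CG is known to be sharp at any given iteration (see [8, 10]). Lower bounds for general linear solvers appear in [6, 14]; since they also apply to PCR, they cannot detect the term $\log\kappa$. Using a relation from [5], Chen and Meurant [3] show that the smallest of the first $k+1$ Galerkin residuals is within a factor $\sqrt{k+1}$ of the minimal residual. For the relative residual test, this nearly gives our upper bound for CG. Quadrature rules [7] give computable bounds on the energy error, whereas the recipe needs an explicit correction vector. Corrections based on sketching are studied in [4].

Our upper bounds are elementary. They use a classical polynomial (see [14]) and the idea of first reducing the objective and then the gradient [15]. The main contribution is the matching lower bounds and their realization inside the algorithm.

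The paper has five sections. Section 2 recalls the recipe and specifies a short-step algorithm. Section 3 states the results and proves those concerning a single linear system. Section 4 proves the lower bounds for LP, and Section 5 discusses their scope.

### 1.1 Terminology and Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|z\|_C=(z^TCz)^{1/2}$ for $C\succ0$. The vector of ones is $e$. The diagonal matrices formed from $x,s,\Delta x,\Delta s$ are $X,S,\Delta X,\Delta S$. Logarithms are natural, and all arithmetic is exact.

## 2 The Algorithmic Framework

This section has two parts. Subsection 2.1 isolates the problem solved in the inner iterations of [11]. Subsection 2.2 fixes a version of the short-step algorithm, which [11] only outlines.

### 2.1 The Recipe and Its Stopping Test

Let $A$ have full row rank, let $D\succ0$, and put $H=AD^2A^T$ and $f(u)=Hu-h$. For CQP, $A$ and $D$ stand for the matrices $\hat A$ and $\hat D$ of [11], and $Hu=h$ is the hybrid augmented normal equation.

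The recipe starts from a point $u^0$ with a known bound $\|f(u^0)\|_{H^{-1}}\le\Psi\sqrt\mu$. It seeks $u$ and $v$ with $Av=f(u)$ and $\|D^{-1}v\|\le\xi\sqrt\mu$. After scaling, the task is as follows, with $\varepsilon=\xi/\Psi\in(0,1)$:
$$\text{given }\|f(u^0)\|_{H^{-1}}\le1,\quad\text{find }u,v\text{ with }Av=f(u),\ \ \|D^{-1}v\|\le\varepsilon.\tag{1}$$

Following [11], a matrix $F$ is a *$(\lambda_L,\lambda_U)$-approximation* of $D^2$ if $0\preceq F\preceq\lambda_UD^2$ and $G:=AFA^T\succeq\lambda_LH$. The correction vector and the stopping test are
$$v(u)=FA^TG^{-1}f(u),\qquad\|D^{-1}v(u)\|\le\varepsilon.\tag{2}$$

We assume $0<\lambda_L<\lambda_U$, and we also keep track of a number $\lambda_M\in(\lambda_L,\lambda_U]$ with $G\preceq\lambda_MH$. Define
$$\kappa=\frac{\lambda_M}{\lambda_L},\qquad\chi=\frac{\lambda_U}{\lambda_M},\qquad\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$
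The choice $\lambda_M=\lambda_U$ is always valid. It gives $\chi=1$, which is the setting of [11] and of the introduction.

Put $M=\lambda_MG^{-1/2}HG^{-1/2}$ and $r(u)=-\sqrt{\lambda_M}\,G^{-1/2}f(u)$. The spectrum of $M$ lies in $[1,\kappa]$. Since $FD^{-2}F\preceq\lambda_UF$, we have
$$\|f(u)\|_{H^{-1}}=\|r(u)\|_{M^{-1}},\qquad\|D^{-1}v(u)\|\le\sqrt\chi\,\|r(u)\|.\tag{3}$$

After $k$ iterations with preconditioner $G$, both PCG and PCR have a residual $P(M)r(u^0)$ with $\deg P\le k$ and $P(0)=1$. Among all such residuals, PCG minimizes $\|\cdot\|_{M^{-1}}$ and PCR minimizes $\|\cdot\|$. (PCR has the same iterates as preconditioned MINRES.) Each method uses one product with $H$ and one solve with $G$ per iteration, and neither needs to know $\lambda_L$, $\lambda_M$ or $\lambda_U$.

We write $r^k$ for the PCG residuals and $E_k=\|r^k\|_{M^{-1}}^2$. It is standard [8] that $r^k$ is orthogonal to $P(M)r^0$ whenever $\deg P<k$, and that
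$$E_k\le4e^{-2k\omega}E_0.\tag{4}$$
Comparing $r^{k+1}$ with $(I-M/\kappa)r^k$ also gives
$$E_k-E_{k+1}\ge\|r^k\|^2/\kappa.\tag{5}$$

### 2.2 A Short-Step Algorithm for LP

Fix $0<\delta\le1/10$ and $0<\xi\le\delta/2$, and put $\sigma=1-\delta/\sqrt n$. For a strictly feasible primal-dual point $(x,y,s)$, let $\mu=x^Ts/n$ and $D^2=XS^{-1}$.

**Short-Step Algorithm.** Start from a strictly feasible point with $\|Xs-\mu e\|\le\mu/4$, and repeat the following steps.

1. Choose $F$, and put $h=b-\sigma\mu AS^{-1}e$.
2. Apply the iterative solver to $Hu=h$ from $u^0=0$ until $v=v(u)$ satisfies $\|D^{-1}v\|\le\xi\sqrt\mu$.
3. Take a full step along $\Delta y=u$, $\Delta s=-A^Tu$ and $\Delta x=\sigma\mu S^{-1}e-x-D^2\Delta s-v$.

**Proposition 2.1** *Every iterate is strictly feasible and satisfies $\|Xs-\mu e\|\le\mu/4$. Moreover, if $\mu_+$ denotes the next value of $\mu$, then*
$$\|h\|_{H^{-1}}\le\sqrt\mu,\quad\|D^{-1}\Delta x\|\le\sqrt\mu,\quad\|S^{-1}\Delta s\|\le\tfrac12,\quad\frac{0.4\,\delta}{\sqrt n}\le1-\frac{\mu_+}{\mu}\le\frac{1.6\,\delta}{\sqrt n}.$$

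**Proof:** We use induction. Since $A\Delta x=f(u)-Av=0$, we have $\Delta x^T\Delta s=0$. Also,
$$S\Delta x+X\Delta s=\sigma\mu e-Xs-Sv.$$
The products $x_is_i$ lie in $[3\mu/4,5\mu/4]$, so $\|Sv\|\le0.56\,\delta\mu$. Furthermore $\|\sigma\mu e-Xs\|\le(1/16+\delta^2)^{1/2}\mu\le0.27\mu$. This gives the bound on $h=AD(XS)^{-1/2}(Xs-\sigma\mu e)$, and also
$$\|D^{-1}\Delta x\|^2+\|D\Delta s\|^2\le\frac{(\mu/3)^2}{3\mu/4}=\frac{4\mu}{27}.$$
Hence $\|X^{-1}\Delta x\|$ and $\|S^{-1}\Delta s\|$ are at most $4/9$, and $\|\Delta X\Delta s\|\le2\mu/27$. The new point is therefore strictly feasible, and
$$X_+s_+=\sigma\mu e-Sv+\Delta X\Delta s.\tag{6}$$
Averaging (6) gives $|\mu_+-\sigma\mu|\le0.56\,\delta\mu/\sqrt n$. Projecting (6) onto $e^\perp$ gives $\|X_+s_+-\mu_+e\|\le0.14\mu\le\mu_+/4$. ∎

## 3 Sharp Inner Iteration Bounds

Subsection 3.1 determines the worst-case cost of problem (1). Subsection 3.2 turns to the two preconditioners of [11] and to runs of the Short-Step Algorithm.

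### 3.1 Bounds for the Whole Class of Preconditioners

In this subsection $\lambda_L,\lambda_M,\lambda_U$ and $\varepsilon$ are arbitrary but fixed. The dimension of an instance is unrestricted.

**Theorem 3.1** *Let $N_1=\omega^{-1}\log(\sqrt\chi\,\kappa^{1/4}/\varepsilon)$.*

*(a) On every instance of (1), PCG passes the test (2) within $N_1+3\sqrt\kappa$ iterations.*

*(b) On some instance, no PCG iterate with index less than $N_1-\sqrt\kappa$ passes it.*

To compare with other recipes, we allow both the solver and the correction vector to change.

**Definition 1** A *span method* starts from $f(u^0)$ and generates vectors by linear combinations and by products with $A$, $A^T$, $D^2$, $D^{-2}$, $F$ and $G^{-1}$. It returns two of these vectors as $u-u^0$ and $v$. The coefficients may depend on the instance in any way. Its *cost* is the number of products with $A$.

**Theorem 3.2** *Let $N_2=\omega^{-1}\log(\sqrt\chi/\varepsilon)$ and $d=\lceil(\sqrt\kappa-1)/2\rceil$.*

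*(a) On every instance of (1) and for every $k$, the PCR iterate $u$ with index $k+d$ satisfies $\|D^{-1}v(u)\|^2\le\chi E_k$. In particular, PCR passes the test (2) within $N_2+3\sqrt\kappa$ iterations.*

*(b) On some instance, every span method that solves (1) has cost at least $N_2-2\sqrt\kappa$.*

Thus, when $\chi=1$, any accuracy that PCG attains in the unobservable energy norm is certified by PCR about $\sqrt\kappa/2$ steps later. In general $\lambda_U/\lambda_L=\kappa\chi$. The factor $\kappa$ can be removed from the logarithm, while the factor $\chi$ cannot.

**Proof of Theorem 3.1(a):** Let $k=\lceil N_1+\omega^{-1}\log2\rceil$ and $j=\lceil\sqrt\kappa\rceil$. Summing (5) and using (4), we get
$$\min_{k\le i<k+j}\|r^i\|^2\le\kappa E_k/j\le4\sqrt\kappa\,e^{-2k\omega}\le\varepsilon^2/\chi.$$
The claim follows from (3), since $k+j-1\le N_1+3\sqrt\kappa$. ∎

**Proof of Theorem 3.2(a):** Define a polynomial $P$ of degree $d$ by
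$$P(\kappa\sin^2t)=\frac{\sin(2d+1)t}{(2d+1)\sin t}.$$
Then $P(0)=1$, and $\sqrt\lambda\,|P(\lambda)|\le\sqrt\kappa/(2d+1)\le1$ on $[0,\kappa]$. The PCR residual with index $k+d$ therefore has norm at most $\|P(M)r^k\|\le\sqrt{E_k}$, and (3) gives the first claim. For the second, take $k=\lceil N_2+\omega^{-1}\log2\rceil$ in (4). ∎

Both lower bounds come from one example, based on the Bernstein–Szegő polynomials [17].

**Lemma 3.3** *For all $\kappa>1$ and $\bar k\ge1$, there are a diagonal matrix $M$ with spectrum in $[1,\kappa]$ and a unit vector $r^0$ such that*
$$\|r^k\|^2\ge\tfrac12\sqrt\kappa\,e^{-2k\omega}\quad\text{and}\quad E_k\ge\tfrac19e^{-2k\omega}\qquad(1\le k\le\bar k).$$

**Proof:** Put $q=e^{-\omega}$, so that $1-q^2=4\sqrt\kappa/(\sqrt\kappa+1)^2\le4/\sqrt\kappa$. The substitution $\lambda=1+(\kappa-1)\sin^2(\theta/2)$ makes $\cos k\theta$ a polynomial of degree $k$ in $\lambda$, with value $\cosh k\omega$ at $\lambda=0$.

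Consider the probability measure $w(\theta)\,d\theta/\pi$ on $[0,\pi]$, where $w(\theta)=(1-q^2)/|1-qe^{i\theta}|^2$. For $k\ge1$, let $R_k=\cos k\theta-q\cos(k-1)\theta$. Then
$$R_kw=(1-q^2)\,\mathrm{Re}\,\frac{e^{ik\theta}}{1-qe^{i\theta}}=(1-q^2)\sum_{j\ge0}q^j\cos(k+j)\theta.$$
So $R_k$ is orthogonal to all polynomials of lower degree, and its squared norm is $(1-q^2)/2$. Its value at $\lambda=0$ is
$$\cosh k\omega-q\cosh(k-1)\omega=q^{-k}(1-q^2)/2.$$

Take the $N$-point Gauss rule of this measure in the variable $\lambda$. Let its nodes be the diagonal of $M$, and let the square roots of its weights be the entries of $r^0$. The rule is exact up to degree $2N-1$. Hence, for $1\le k<N$, the residual polynomial is $R_k$ divided by its value at $\lambda=0$, and
$$\|r^k\|^2=\frac{2q^{2k}}{1-q^2}\ge\tfrac12\sqrt\kappa\,q^{2k}.$$
Summing (5) from $k$ to $N-1$ gives
$$E_k\ge\frac{2q^{2k}(1-q^{2(N-k)})}{\kappa(1-q^2)^2}\ge\tfrac18q^{2k}(1-q^{2(N-k)}).$$
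It remains to take $N$ large. ∎

**Proof of Theorems 3.1(b) and 3.2(b):** Take $M$ and $r^0$ from Lemma 3.3 with $\bar k\ge N_1+1$, and set
$$W=(\chi M-I)^{1/2},\quad A=(I\ \ W),\quad D=I,\quad F=\lambda_U\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad h=\sqrt\chi\,r^0,\quad u^0=0.$$
Then $H=\chi M$ and $G=\lambda_UI$. All assumptions of Subsection 2.1 hold, and the matrix $M$ and initial residual defined there are the given ones.

Here $v(u)=(f(u),0)$, so $\|D^{-1}v(u)\|=\sqrt\chi\,\|r(u)\|$. At $u^0$ this equals $\sqrt\chi>\varepsilon$. By Lemma 3.3 it exceeds $\varepsilon$ at every PCG iterate with $1\le k<N_1-\omega^{-1}\log\sqrt2$. This proves Theorem 3.1(b).

Now consider a span method of cost $k\le N_2$, and let $\mathcal K=\mathrm{span}\{h,Hh,\dots,H^kh\}$. By induction on its operations, each vector it generates lies in $\mathcal K$ or in $\mathcal K\times W\mathcal K$. So $u\in\mathcal K$ and $v=(v_1,Wz)$ with $z\in\mathcal K$.

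Put $a=u-H^{-1}h$ and $a'=a-z$. The equation $Av=f(u)$ gives $v_1=a+(H-I)a'$. Expanding the squares yields
$$\|v\|^2=\|a+(H-I)a'\|^2+\|W(a-a')\|^2=a^THa+a'^T(H-I)Ha',$$
which is a case of the hypercircle identity [16]. Both $u$ and $u-z$ lie in $\mathcal K$, so $a^THa$ and $a'^THa'$ are at least $E_{k+1}$. Since $H\succeq\chi I$,
$$\|v\|^2\ge\chi E_{k+1}\ge\tfrac19\chi e^{-2(k+1)\omega}.$$
Thus $\|v\|\le\varepsilon$ forces $k\ge N_2-\omega^{-1}\log3-1\ge N_2-2\sqrt\kappa$. ∎

The same arguments apply to the usual stopping test for CG.

**Corollary 3.4** *Let $\kappa>1$ and $0<\varepsilon<1$. Over all positive definite systems with condition number at most $\kappa$, the largest number of CG iterations needed to first reach $\|r^k\|\le\varepsilon\|r^0\|$ is within $3\sqrt\kappa$ of $\omega^{-1}\log(\kappa^{1/4}/\varepsilon)$.*

**Proof:** Scale the system so that its spectrum lies in $[1,\kappa]$ and $\|r^0\|=1$. Then $E_0\le1$, and the proof of Theorem 3.1(a) with $\chi=1$ gives the upper bound. Lemma 3.3 gives the lower bound. ∎

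### 3.2 The Maximum Weight Basis and Partial Update Preconditioners

We recall the two preconditioners of [11] in the case of LP.

The *maximum weight basis* (MWB) preconditioner selects a basis of $A$ greedily, in order of decreasing $D_{ii}$. The matrix $F$ agrees with $D^2$ on the basis and is zero elsewhere. It is a $(\varphi_A^{-2},1)$-approximation, where $\varphi_A$ is the maximum of $\|B^{-1}A\|$ over all bases $B$ [11, 13].

The *partial update* preconditioner starts with $F=D^2$. It resets $F_{ii}$ to $D_{ii}^2$ whenever their ratio leaves $[\rho^{-1},\rho]$. It is a $(\rho^{-1},\rho)$-approximation.

For the rest of this section, $\delta$ and $\xi$ are fixed, and implied constants may depend on them. Proposition 2.1 and Theorem 3.2(a), with $\varepsilon=\xi$ and $\chi=1$, give the following result.

**Corollary 3.5** *With PCR, each iteration of the Short-Step Algorithm takes $O(\sqrt{\lambda_U/\lambda_L})$ inner iterations. This is $O(\varphi_A)$ for the MWB preconditioner and $O(\rho)$ for partial updating.*

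So Anstreicher's inner bound is attained with a measurable test. The next two theorems show that PCG does not attain it. Their proofs are given in Section 4. In both, $c_0>0$ is an absolute constant, $\rho$ is any sufficiently large integer, and the algorithm starts on the central path at $\mu=1$.

**Theorem 3.6** *There is an LP with $n=\Theta(\rho^{12})$ and $\rho\le\varphi_A\le2\rho$ on which the Short-Step Algorithm, with PCG and the MWB preconditioner, takes at least $c_0\rho\log\rho$ inner iterations at every outer iteration.*

**Theorem 3.7** *There is an LP with $n=\Theta(\rho^{12})$ on which the Short-Step Algorithm, with PCG and partial updating at threshold $\rho$, takes at least $c_0\rho\log\rho$ inner iterations at each of the $\Theta(\sqrt n)$ iterates with $5/\rho\le\mu\le10/\rho$. On this LP, reducing $\mu$ below $5/\rho$ takes a total of $\Omega(\sqrt n\,\rho\log\rho)$ inner iterations with PCG, and $O(\sqrt n\,\rho)$ with PCR.*

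## 4 Technical Results

Subsection 4.1 proves a lower bound on CG residuals that survives perturbation. Subsection 4.2 transfers it to the Short-Step Algorithm. Subsections 4.3 and 4.4 construct the two LPs. Throughout, $\rho$ is large.

### 4.1 A Stable Lower Bound on CG Residuals

The following definition says that a spectral measure is close to the arcsine distribution on a long interval.

**Definition 2** Let $K\ge1$ and $M\succ0$. The pair $(M,r)$ is *$K$-flat* if there are numbers $0<\Lambda_0<\Lambda_1$, a partition of $[0,\pi]$ into intervals $I_l$, and points $\theta_l\in I_l$ such that:

1. $\Lambda_1/\Lambda_0\ge\rho^2/K$, and every $I_l$ has length $|I_l|\le K/\rho^2$;
2. every eigenvalue of $M$ is one of the numbers $\Lambda_0+(\Lambda_1-\Lambda_0)\sin^2(\theta_l/2)$;
3. $\sum_l(a_l-g_l)^2\le K/\rho$, where $g_l=(|I_l|/\pi)^{1/2}$ and $a_l$ is the norm of the projection of $r$ onto the eigenspace for $\theta_l$. We put $a_l=0$ if there is no such eigenspace.

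If $(M,r)$ is $K$-flat and $\|r'-r\|^2\le K/\rho$, then $(M,r')$ is $4K$-flat by the triangle inequality.

We will use the trigonometric Remez inequality [2, Theorem 5.1.2]. It states that a real trigonometric polynomial of degree at most $k$, bounded by $1$ in absolute value outside a subset of $[-\pi,\pi]$ of measure at most $\ell\le\pi/2$, is bounded by $e^{4k\ell}$ everywhere.

**Lemma 4.1** *For every $K\ge1$ there are $c_K>0$ and $\rho_K$ with the following property. If $\rho\ge\rho_K$ and $(M,r^0)$ is $K$-flat, then the CG residuals satisfy $\|r^k\|\ge\rho^{-1/4}$ for all $0\le k\le c_K\rho\log\rho$.*

**Proof:** Take $c_K=1/(2560\pi K)$. Implied constants in this proof depend only on $K$. Write $\eta=a-g$, so that $\|\eta\|^2\le K/\rho$. The case $k=0$ follows from $\|g\|=1$, so let $k\ge1$.

Polynomials in $M$ of degree at most $k$ correspond to cosine polynomials of degree at most $k$. For two such polynomials, put
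$$\langle\psi,\tilde\psi\rangle_a=\sum_l\psi(\theta_l)\tilde\psi(\theta_l)a_l^2,\qquad\|\psi\|_2^2=\frac1\pi\int_0^\pi\psi^2.$$
The first expression is the inner product of the corresponding Krylov vectors. By Cauchy–Schwarz, the absolute values of the cosine coefficients of $\psi$ sum to at most $\sqrt{2k+1}\,\|\psi\|_2$. Since $\|\psi'\|_2\le k\|\psi\|_2$, we also have
$$\frac1\pi\sum_l\int_{I_l}\big|\psi\tilde\psi-(\psi\tilde\psi)(\theta_l)\big|\le\frac K{\pi\rho^2}\int_0^\pi|(\psi\tilde\psi)'|\le\rho^{-1/2}\|\psi\|_2\|\tilde\psi\|_2.\tag{7}$$

*Step 1: a lower bound on the inner product.* We claim that
$$\langle\psi,\psi\rangle_a\ge\rho^{-1/16}\|\psi\|_2^2\qquad(\deg\psi\le k).\tag{8}$$
Let $Z$ be the union of the intervals $I_l$ with $|\eta_l|>g_l/2$. Its measure is at most $\ell:=4\pi K/\rho$.

Let $\psi\ne0$. Since $\psi$ is even, the Remez inequality shows that $|\psi|>\frac12e^{-16k\ell}\max|\psi|$ on a subset of $[0,\pi]$ of measure greater than $2\ell$. Therefore
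$$\int_{[0,\pi]\setminus Z}\psi^2\ge\tfrac14\ell e^{-32k\ell}\max\psi^2\ge\tfrac14e^{-32k\ell}\int_Z\psi^2.$$
The choice of $c_K$ gives $e^{-32k\ell}\ge\rho^{-1/20}$. Outside $Z$ we have $a_l\ge g_l/2$. So (7) yields
$$\langle\psi,\psi\rangle_a\ge\tfrac14\big(\tfrac15\rho^{-1/20}-\rho^{-1/2}\big)\|\psi\|_2^2,$$
which implies (8) for large $\rho$.

*Step 2: the shape of the residual polynomial.* The $k$th residual polynomial is nonzero and orthogonal to all polynomials of degree less than $k$. By (8), its degree is exactly $k$. Hence it is a multiple of $T+\psi$, where $T=\cos k\theta$ and $\deg\psi<k$. Orthogonality gives
$$\langle\psi,\psi\rangle_a=-\langle\psi,T\rangle_a=-\sum_l\psi(\theta_l)T(\theta_l)\,(g_l^2+2g_l\eta_l+\eta_l^2).$$
We bound the three parts of this sum in absolute value.

- The first is at most $\rho^{-1/2}\|\psi\|_2$, by (7) and $\int_0^\pi\psi T=0$.
- The second is at most $4\sqrt{K/\rho}\,\|\psi\|_2$, by Cauchy–Schwarz and (7).
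- The third is at most $(K/\rho)\max|\psi|\le(K/\rho)\sqrt{2k+1}\,\|\psi\|_2$.

With (8), these bounds give $\|\psi\|_2=O(\rho^{1/16-1/2}\sqrt{\log\rho})$. So the absolute values of the cosine coefficients of $T+\psi$ sum to $O(\rho^{1/16}\log\rho)$.

*Step 3: normalization.* At $\lambda=0$, the polynomial $\cos j\theta$ has value $\cosh j\omega'$, where $\cosh\omega'=(\Lambda_1+\Lambda_0)/(\Lambda_1-\Lambda_0)$. We have $\omega'\le3\sqrt K/\rho$, so $\cosh j\omega'\le\rho^{1/16}$ for $j\le k$. The value of $T+\psi$ at $\lambda=0$ is therefore $O(\rho^{1/8}\log\rho)$.

On the other hand, (8) gives $\langle T+\psi,T+\psi\rangle_a\ge\frac12\rho^{-1/16}$. Dividing $T+\psi$ by its value at $\lambda=0$, we obtain $\|r^k\|=\Omega(\rho^{-5/32}/\log\rho)$. This exceeds $\rho^{-1/4}$ for large $\rho$. ∎

### 4.2 Runs on Replicated Linear Programs

Both examples are direct sums of small LPs, called blocks, in which every block occurs at least $\rho^9/2$ times. We call an iterate *symmetric* if it is the same on all copies of each block. The starting point is symmetric. A step with PCG or PCR preserves symmetry whenever $F$ is the same on all copies.

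**Lemma 4.2** *At a symmetric iterate, every $x_i$ and $s_i$ is within a factor $1+O(\rho^{-9/2})$ of its value $x_i(\mu)$ or $s_i(\mu)$ on the central path.*

**Proof:** We work in one block. Put $\gamma_i=x_is_i/\mu-1$ and $z_i=x_i/x_i(\mu)$. Symmetry and Proposition 2.1 give $\|\gamma\|=O(\rho^{-9/2})$. Feasibility gives $(x-x(\mu))^T(s-s(\mu))=0$, which can be written as
$$\tau^2:=\sum_i\frac{(z_i-1)^2}{z_i}=\sum_i\frac{\gamma_i(z_i-1)}{z_i}.$$
Since $z_i^{-1/2}\le1+\tau$, the right side is at most $\|\gamma\|\tau(1+\tau)$. So $\tau=O(\rho^{-9/2})$. The claim follows, as $s_i/s_i(\mu)=(1+\gamma_i)/z_i$. ∎

The next lemma accounts for the error left by the preceding solve.

**Lemma 4.3** *Fix $K\ge1$. Consider an iterate of a symmetric run, and let $\hat G$ be a positive multiple of its preconditioner $G$. Assume the following.*

*(a) The pair $(\hat G^{-1/2}H\hat G^{-1/2},\ \hat G^{-1/2}b/\beta)$ is $K$-flat for some $\beta\ge\sqrt{n\rho\mu}/K$.*

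*(b) This iterate and the preceding one, if any, each with its own $H$, $D$, $f$ and $v$, satisfy*
$$H\preceq K\rho^2\hat G,\qquad\|f(u)\|_{\hat G^{-1}}\le K\|D^{-1}v(u)\|\quad\text{for all }u.$$

*If $\rho$ is large in terms of $K$ and $\delta$, then PCG takes at least $c_0\rho\log\rho$ iterations at this iterate, where $c_0>0$ depends only on $K$.*

**Proof:** Suppose first that there is a preceding iterate. Mark its quantities by a minus sign, and let $v,\Delta x,\Delta s$ belong to its step. Multiplying (6) by $S^{-1}$ and using $S_-=S-\Delta S$, we get
$$x=\sigma\mu_-S^{-1}e-v+S^{-1}\Delta S(v+\Delta x).$$
Multiplying by $A$ and substituting into $h=b-\sigma\mu AS^{-1}e$ gives
$$h=\Big(1-\frac\mu{\mu_-}\Big)b+\frac\mu{\mu_-}(\zeta-Av),\qquad\zeta=AS^{-1}\Delta S(v+\Delta x).\tag{9}$$

By (b) and the stopping test, $\|Av\|_{\hat G^{-1}}\le K\xi\sqrt{\mu_-}\le K\delta\sqrt\mu$. By symmetry and Proposition 2.1, $\max_i|\Delta s_i|/s_i=O(\rho^{-9/2})$. Hence, for large $\rho$,
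$$\|\zeta\|_{\hat G^{-1}}\le\sqrt K\rho\,\|\zeta\|_{H_-^{-1}}\le\sqrt K\rho\,\max_i\frac{|\Delta s_i|}{s_i}\,\|D_-^{-1}(v+\Delta x)\|\le\delta\sqrt\mu.$$
Put $\alpha=(1-\mu/\mu_-)\beta$. Proposition 2.1 and (9) now give
$$\alpha\ge0.4\,\delta\sqrt{\rho\mu}/K,\qquad\|h/\alpha-b/\beta\|_{\hat G^{-1}}\le5K^2/\sqrt\rho.\tag{10}$$
At the starting point we have $h=(1-\sigma)b$, so (10) holds there with $\alpha=(1-\sigma)\beta$.

By (a) and (10), the pair $(\hat G^{-1/2}H\hat G^{-1/2},\ \hat G^{-1/2}h/\alpha)$ is $100K^4$-flat. Scaling the preconditioner does not change the PCG iterates $u^k$. So Lemma 4.1 provides $c_0$ such that, for all $k\le c_0\rho\log\rho$,
$$\|D^{-1}v(u^k)\|\ge\frac{\|f(u^k)\|_{\hat G^{-1}}}K\ge\frac{\alpha\rho^{-1/4}}K\ge\frac{0.4\,\delta\rho^{1/4}}{K^2}\sqrt\mu>\xi\sqrt\mu.\qquad∎$$

In the next two subsections we verify (a) and (b) with an absolute constant $K$. We put $N=\rho^2$ and divide $[0,\pi]$ into equal intervals $J_1,\dots,J_N$ with midpoints $\vartheta_l$. The value of $\sin^2(\vartheta/2)$ at $\vartheta_l$ differs from its values at the ends of $J_l$ by $\Omega(\rho^{-4})$.

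### 4.3 Proof of Theorem 3.6

*The instance.* Let $\lambda_l=1+(\rho^2-1)\sin^2(\vartheta_l/2)$. Discard the $O(\rho)$ indices with $\lambda_l<4$; these include $l=1$. For each remaining index, put $a=\sqrt{2\lambda_l-3}$ and $w=\frac12(1+a,\,1-a)^T$. Then $e^Tw=1$ and $\|w\|^2=\lambda_l-1$. Take $n_l=\lceil\rho^{11}(\lambda_l-1)/\lambda_l^2\rceil$ copies of the block with zero cost and constraints
$$(x_1,x_2)^T+2wx_3=e+w,\qquad x\ge0.$$

We have $n_l\ge\rho^9/2$. Since $\lambda_l=\Theta(1+l^2/\rho^2)$, the sum of $1/\lambda_l$ over the remaining indices is $\Theta(\rho)$, so $n=\Theta(\rho^{12})$.

In a block, the basis $\{1,2\}$ gives $\|B^{-1}A\|^2=4\lambda_l-3$. The other two bases give bounded entries, because $a\ge\sqrt5$. Hence $\rho\le\varphi_A\le2\rho$.

*The run.* The central path of a block is $x=(1,1,\frac12)$, $y=-\mu e$, $s=\mu(1,1,2)$. On it, $D^2=\mu^{-1}\mathrm{Diag}(1,1,\frac14)$. By Lemma 4.2 and induction, all iterates are symmetric and the MWB consists of columns 1 and 2 of every block.

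Take $\hat G=G$. This matrix is diagonal, with entries $\mu^{-1}(1+O(\rho^{-9/2}))$, so it changes by a bounded factor in one step. For the MWB we have $\|D^{-1}v(u)\|=\|f(u)\|_{G^{-1}}$ and $H\preceq\varphi_A^2G$. Thus condition (b) of Lemma 4.3 holds.

*Flatness.* In a block, $G^{-1/2}HG^{-1/2}=I+\tilde w\tilde w^T$ for some vector $\tilde w$. The entries of $\tilde w$ and $G^{-1/2}b$ agree with those of $w$ and $\sqrt\mu(e+w)$, respectively, up to factors $1+O(\rho^{-9/2})$.

The eigenvalues of the block are $1$ and $\lambda_l+O(\rho^{-5/2})$. Take $\Lambda_0=1$, $\Lambda_1=\rho^2$ and $I_l=J_l$. The eigenvalue $1$ corresponds to $\theta_1=0$. The other eigenvalue corresponds to a point of $J_l$, because the available margin is $\Omega(\rho^{-2})$.

The squared component of $G^{-1/2}b$ along $\tilde w$ is $\mu\lambda_l^2/(\lambda_l-1)$, up to a factor $1+O(\rho^{-9/2})$. Summed over the $n_l$ copies, this is $\mu\rho^{11}(1+O(\rho^{-9/2}))$. The squared component orthogonal to $\tilde w$ is at most $4\mu$ in each block, hence $O(\mu\rho^{12})$ in total.

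Take $\beta^2=\mu\rho^{13}=\Theta(n\rho\mu)$. In the sum of Definition 2, the remaining indices contribute $O(\rho^{-9})$. The discarded indices, including the eigenvalue $1$, contribute $O(1/\rho)$. So condition (a) holds at every iterate, and Lemma 4.3 completes the proof. ∎

### 4.4 Proof of Theorem 3.7

*The instance.* For $\vartheta\in[0,\pi]$ and $0<t\le\frac12$, define
$$t(\vartheta)=\rho^{-2}+(\tfrac12-\rho^{-2})\sin^2(\vartheta/2),\qquad\Gamma(t)=\frac{2-t}{(1-t)^2}\in[2,6],\qquad b(t)=\sqrt{t\,\Gamma(t)}.$$
Let $t_l=t(\vartheta_l)$. Take $n_l=\lceil\rho^9/t_l\rceil$ copies of the block
$$\min\{x_1+x_2:\ x_1-x_2=b(t_l),\ x\ge0\}.$$
Since $t_l=\Theta(\rho^{-2}+l^2\rho^{-4})$, we have $\sum_l1/t_l=\Theta(\rho^3)$ and $n=\Theta(\rho^{12})$.

*The run.* Write $R=1/\mu$, and define $a\ge0$ by $\sinh a=Rb$. On the central path of a block,
$$y=\tanh\frac a2,\qquad x_{1,2}=\frac\mu2(1+e^{\pm a}),\qquad D_{11}^2,\,D_{22}^2=\frac\mu4(1+e^{\pm a})^2,\qquad H=\mu\cosh a\,(1+\cosh a).$$
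Let $a_0$ be the value of $a$ at $\mu=1$. Then $\cosh a_0=1/(1-t)$, so initially $G=\Gamma(t)$.

For $R\ge1$ we have $e^{a_0}\le e^a\le Re^{a_0}$. So, on the central path, the ratio of the initial $D_{ii}^2$ to the current one lies in $[1/R,4R]$. By Lemma 4.2, at the actual iterates it lies in
$$[\,1/(5R),\ 5R\,].\tag{11}$$
In particular, no update occurs while $\mu\ge5/\rho$. This holds for both solvers.

Now fix an iterate with $5/\rho\le\mu\le10/\rho$, and take $\hat G=\mu G$. At this iterate and the preceding one, $H\preceq\rho G\preceq\rho^2\hat G$. In each block we have $F_{22}\ge\frac14$ and $D_{22}^2\le4\mu$, and therefore
$$\|D^{-1}v\|^2\ge\frac{F_{22}^2f^2}{\Gamma^2D_{22}^2}\ge\frac{f^2}{384\,\mu\Gamma}.$$
Summing over the blocks proves condition (b) of Lemma 4.3.

*Flatness.* On the central path, the eigenvalue of $\hat G^{-1}H$ in a block is
$$\Lambda(t)=R^2t+\frac{1+\sqrt{1+R^2t\,\Gamma(t)}}{\Gamma(t)}.$$
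The function $\Gamma'$ is positive and bounded on $[0,\frac12]$, and $R=\Theta(\rho)$. Differentiation thus gives, with an absolute constant $C$,
$$-\frac C\rho\le\frac{\Lambda'(t)}{R^2}-1\le\frac C{\rho\sqrt t}\qquad(\rho^{-2}\le t\le\tfrac12).\tag{12}$$
In particular $\Lambda'\ge R^2/2$. Put $\Lambda_0=\Lambda(\rho^{-2})\le2$ and $\Lambda_1=\Lambda(\frac12)\ge R^2/2$. Define an increasing bijection $\theta(\vartheta)$ of $[0,\pi]$ by
$$\Lambda(t(\vartheta))=\Lambda_0+(\Lambda_1-\Lambda_0)\sin^2(\theta(\vartheta)/2),$$
and let $I_l=\theta(J_l)$.

We have $d\theta=d\Lambda/\sqrt{(\Lambda-\Lambda_0)(\Lambda_1-\Lambda)}$ and $d\vartheta=dt/\sqrt{(t-\rho^{-2})(\frac12-t)}$. Hence
$$\theta'(\vartheta)=\Lambda'(t)/\sqrt{m_-m_+},$$
where $m_-$ and $m_+$ are the means of $\Lambda'$ over $[\rho^{-2},t]$ and $[t,\frac12]$. On either interval, the mean of the function $\tau\mapsto\tau^{-1/2}$ is at most $2/\sqrt t$. So (12) gives
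$$\theta'(\vartheta)=1+O\big(1/(\rho\sqrt{t(\vartheta)})\big)=O(1).$$
It follows that $|I_l|=O(\rho^{-2})$. Using $|1-\sqrt z|\le|1-z|$ and Jensen's inequality, we also get
$$\sum_l\Big(N^{-1/2}-\sqrt{|I_l|/\pi}\Big)^2\le\frac1\pi\int_0^\pi(1-\theta')^2\,d\vartheta=O(\rho^{-2})\int_0^\pi\frac{d\vartheta}{t(\vartheta)}=O(1/\rho).\tag{13}$$

By Lemma 4.2, the actual eigenvalue for the $l$th block is $\Lambda(t_l)+O(\rho^{-5/2})$. The margin is again $\Omega(\rho^{-2})$, so this eigenvalue corresponds to a point of $I_l$.

The squared projection of $\hat G^{-1/2}b$ onto its eigenspace is $n_lt_l/\mu=\rho^9\mu^{-1}(1+O(\rho^{-9}))$. Take $\beta^2=\rho^{11}/\mu=\Theta(n\rho\mu)$. Then the numbers $a_l$ of Definition 2 equal $N^{-1/2}(1+O(\rho^{-9}))$, and (13) proves condition (a). Lemma 4.3 now gives the lower bound at this iterate.

*The totals.* By Proposition 2.1, there are $\Theta(\sqrt n/\delta)$ iterates with $5/\rho\le\mu\le10/\rho$. This gives the total for PCG.

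For PCR, (11) and Corollary 3.5 bound the work at each iterate by $O(R)$. The value of $R$ grows by a factor of at least $1+0.4\,\delta/\sqrt n$ per step. So the sum of $R$ over all iterates with $R\le\rho/5$ is $O(\sqrt n\,\rho/\delta)$. ∎

## 5 Concluding Remarks

We have determined how far the inner iteration bound of [11] can be improved. If PCG is kept, the exponent of $\kappa$ inside the logarithm drops from $1/2$ to $1/4$ and no further. If PCG is replaced by PCR, the exponent drops to zero. After that replacement, no other span method or correction vector improves the worst case by more than an additive $O(\sqrt\kappa)$.

Theorems 3.1 and 3.2 also apply to the long-step CQP algorithm of [11], where $1/\varepsilon=O(n^{3/2})$. There PCR needs $O(\sqrt{\lambda_U/\lambda_L}\,\log n)$ inner iterations. This changes the order of the bound only when $\lambda_U/\lambda_L$ is superpolynomial in $n$. The main effect is therefore on short-step methods, where $\varepsilon$ is constant.

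Three questions remain open. First, we have not tried to reduce the exponent 12 in the size of the examples, and we do not know the largest $\beta$ for which Theorem 3.7 can hold with $\rho=n^\beta$. Second, Theorem 3.6 covers every outer iteration, but Theorem 3.7 covers only one halving of the duality gap. We do not know whether partial updating can cost $\Omega(\rho\log\rho)$ PCG steps on average over an arbitrarily long run. Third, our analysis does not address rounding errors.
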